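# A Sharp Return-Probability Threshold for the Convergence Rate of an Actor-Critic ODE

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chinthalapati and Bhatnagar analyze their simultaneous perturbation actor-critic algorithm through a projected ordinary differential equation (ODE), in which every state ascends the exact gradient of its own value. We determine the worst-case rate of this ODE up to absolute constants. Consider finite Markov decision processes with rewards in $[-1,1]$, discount factor $\alpha$ and horizon $H=1/(1-\alpha)$. Suppose that the discounted probability of returning to a nonterminal state is at most $\rho$ under every policy. For each $t\ge1+\rho H$, the worst-case sup-norm error at time $t$ is of order $(H+\rho^2H^2)/t$. The example for the lower bound depends on $t$, and has two actions and at most $H+2$ states. Thus the ODE retains the $H/t$ guarantee of projected Q-ascent exactly when $\rho=O(\sqrt{1-\alpha})$, and any fixed $\rho>0$ costs a factor of order $H$.**

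## I. Introduction

Policy iteration solves a Markov decision process (MDP) by alternately evaluating and improving a policy. Actor-critic algorithms perform both operations incrementally, and their analysis usually ends with an ODE for the policy. Convergence of that ODE does not tell us how long a good policy takes to appear. For problems with a long horizon $H=1/(1-\alpha)$, the dependence of this time on $H$ is a central concern.

Konda and Borkar [2] develop the two-timescale approach to such algorithms. Bhatnagar and Kumar [3] combine it with simultaneous perturbation gradient estimates. Chinthalapati and Bhatnagar [1] treat finite action sets using randomized policies and Hadamard perturbations. Their convergence theorem is stated in terms of the ODE

$$\dot\pi_i=\bar\Gamma[\nabla_iV_\pi(i)],\qquad i\in S, \tag{1}$$

which is their equation (14). They report fast convergence but give no rate. In (1), each state optimizes a different objective, namely its own value. It therefore moves in the direction given by its Q-values, with a gain equal to its expected discounted number of visits to itself.

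If all these gains are replaced by one, we obtain projected Q-ascent. Xiao [4], following Lan [5], bounds the error of that method after $k$ steps of size $\eta$ by $O(H/(\eta k)+H^2/k)$. In continuous time this becomes $O(H/t)$. Liu et al. [6] point out that this analysis does not cover policy-dependent gains. For projected policy gradient, they prove an $O(1/k)$ bound that contains $H^2$, the number of actions and a distribution mismatch coefficient.

On the side of lower bounds, Johnson et al. [7] show that policy mirror descent cannot beat the rate $\alpha^k$ during its first $|S|/2$ iterations. Barua and Khodadadian [8] obtain a tight bound for finite-horizon natural policy gradient, which is linear in the horizon when time is measured by accumulated step size. Li et al. [9] prove an exponential lower bound for the softmax parameterization. None of these works treats (1).

In this paper, we show that the worst-case error of (1) at time $t\ge1+\rho H$ is

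$$\Theta\big((H+\rho^2H^2)/t\big).$$

The worst case is over initial policies and finite MDPs with rewards in $[-1,1]$ whose discounted return probabilities at nonterminal states are at most $\rho$. The gains in (1) are never smaller than one, and for small $\rho$ they are almost equal to one. Even so, their fluctuations worsen the guarantee by a factor of order $1+\rho^2H$. As a consequence, we also find how much state-dependent step-size error continuous-time Q-ascent can tolerate.

Our results concern exact values and exact gradients. We neither use nor assert the claim of [1] that its sampled recursion tracks (1). The constant in our lower bound is very small and has not been optimized.

The upper bound combines the statewise regret argument of Even-Dar et al. [10] with a statewise improvement inequality of the kind used in [6]. The main work is the lower bound. It exploits a net drift produced by two out-of-phase oscillations, an effect familiar in nonlinear control [11]. Our MDP generates these oscillations itself, and the delay they cause produces further oscillations.

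Section II fixes the setting and Section III describes the example. Section IV proves both bounds. Section V gives applications to step sizes, and Section VI concludes.

## II. A Prelude

### A. Markov Decision Process

Let $S$ be a finite state space and $A=\{a^0,\ldots,a^p\}$ the action set. The transition probabilities are $P_{ij}(a)$, the rewards satisfy $|R(i,a)|\le1$, and $0<\alpha<1$. As in [1], a stationary randomized policy is described by the probabilities of $a^1,\ldots,a^p$ in each state, so that

$$\pi_i\in D=\Big\{x\in\mathbb R^p:x\ge0,\ \sum_kx_k\le1\Big\}.$$

Let $V_\pi$ and $Q_\pi$ be its value and Q-value functions, and let $\pi^*$ be an optimal policy. Put

$$q_i^\pi=\big(Q_\pi(i,a^k)-Q_\pi(i,a^0)\big)_{k=1}^p,\qquad G^\pi=(I-\alpha P_\pi)^{-1}.$$

The matrix $G^\pi$ is nonnegative with row sums $H$. The performance difference identity [12] states that

$$V_{\pi'}(j)-V_\pi(j)=\sum_iG^{\pi'}_{ji}\langle q_i^\pi,\pi_i'-\pi_i\rangle. \tag{2}$$

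Hence $\nabla_iV_\pi(j)=G^\pi_{ji}q_i^\pi$. We drop the superscript for the current policy.

Let $\tau_i\ge1$ be the first return time to $i$. The *discounted return probability* is $\rho_i^\pi=E_i^\pi[\alpha^{\tau_i}]$, and

$$G^\pi_{ii}=1/(1-\rho_i^\pi).$$

A state is *terminal* if every action leaves it fixed and pays zero. At such a state $q_i=0$.

**Definition:** For $\rho\in[0,1]$, let $\mathcal M(\alpha,\rho)$ be the class of MDPs with $\rho_i^\pi\le\rho$ for every stationary policy $\pi$ and every nonterminal state $i$.

A finite-horizon problem whose state records the stage belongs to $\mathcal M(\alpha,0)$. Every MDP belongs to $\mathcal M(\alpha,1)$.

### B. The Projected ODE

The operator $\bar\Gamma$ is Euclidean projection onto the tangent cone of $D$ at $\pi_i$. Thus (1) reads

$$\dot\pi_i=\bar\Gamma[G_{ii}q_i]. \tag{3}$$

Its error is $e(t)=\|V_{\pi^*}-V_{\pi(t)}\|_\infty$.

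We use standard facts about projected ODEs with Lipschitz fields on polytopes; see [13]. There is a unique absolutely continuous solution. On bounded time intervals, it depends continuously on the initial point and on uniformly small perturbations of the field, and it is the limit of the projected Euler scheme. For almost every $t$, the vector $G_{ii}q_i-\dot\pi_i$ lies in the outward normal cone of $D$ and is orthogonal to $\dot\pi_i$.

With two actions, $D=[0,1]$. If $\dot z=\bar\Gamma[b(t)]$ and $z(s_0)=0$, then, until $z$ first reaches one,

$$z(t)=\max_{s_0\le s\le t}\int_s^tb(r)\,dr,\qquad z\dot z=zb\quad\text{a.e.} \tag{4}$$

## III. The Construction

Suppose that $1/\rho$ is an integer, at least four. We first construct an undiscounted two-action model that reaches a terminal state almost surely under every policy. In this model, $V$, $q$ and $G$ are computed with $\alpha=1$ on the nonterminal states. We study

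$$\dot\pi_i=\bar\Gamma[\phi_iG_{ii}q_i],\qquad\pi(0)=0. \tag{5}$$

The states are arranged in blocks. The constants $\phi_i\in[1,2]$ are prescribed arbitrarily in advance, one for each position in each block. They will later absorb the discounting.

Let $\epsilon$ be a sufficiently small absolute constant with $1/\epsilon$ an integer. Set

$$\Delta=1/\epsilon,\qquad\theta=\rho\epsilon^4,\qquad M=2\Delta/\theta,\qquad N=2/\theta+1.$$

Note that $N$ is odd. Block $n\ge1$ ends in a state $o_n$, whose value along (5) is denoted by $Z_n(t)$. For $n\le0$, let $o_n$ be the terminal state, so that $Z_n=0$.

**Definition:** A *step at $n$* is a continuous nondecreasing function that equals $0$ for $t\le n$ and $\Delta$ for $t\ge n+3\epsilon$.

We will arrange that

$$Z_n-Z_{n-2}\ \text{ is a step at } n. \tag{6}$$

For $n\ge N$, the states of block $n$ are, in order,

$$u_1,v_1,w_1,\ \ldots,\ u_M,v_M,w_M,\ d_1,\ldots,d_L,\ o_n.$$

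We write $w_0=o_{n-2}$ and $d_0=w_M$. The length $L$ depends on the block and is chosen in Lemma 5. Let $\sigma_0=1$ for odd $n$ and $\sigma_0=0$ for even $n$. Action $a^0$ pays zero, and the remaining data are in Table I.

| State | Successor under $a^0$ | Reward of $a^1$ | Successor under $a^1$ |
|---|---|---|---|
| $u_l$ | $w_{l-1}$ | $\epsilon(5\sigma_0-4)$ | $v_l$ w.p. $\rho$; $o_{n-N}$ w.p. $5\epsilon^2$; otherwise $o_{n-2}$ |
| $v_l$ | $u_l$ | $\epsilon(3\sigma_0-2)$ | $o_{n-N}$ w.p. $3\epsilon^2$; otherwise $o_{n-2}$ |
| $w_l$ | $o_{n-2}$ | $\theta$ | $v_l$ |
| $d_k$ | $o_{n-2}$ | $0$ | $d_{k-1}$ |
| $o_n$ | $o_{n-2}$ | $-\Delta$ | $d_L$ |

TABLE I. TRANSITIONS AND REWARDS IN BLOCK $n$

For $1\le n<N$, the block consists only of $d_0,\ldots,d_L,o_n$. Here both actions at $d_0$ pay $2\Delta$ and lead to $o_{n-2}$. The other states follow Table I.

The only cycles among nonterminal states are $u_l\to v_l\to u_l$, and their probabilities are at most $\rho$. The equation at a state involves only states reachable from it. We may therefore analyze the states in order, treating each pair $u_l,v_l$ together.

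The idea is as follows. By (6), the difference $Z_{n-N}-Z_{n-2}$ is a square wave until about time $n-N$. It drives the policy of each pair $u_l,v_l$ around a small loop. Because of the return transition, each loop lowers the time-averaged value of $v_l$ by enough to hide the reward $\theta$ from $w_l$. When the wave ends, the $M$ hidden rewards appear. The states $d_k$ delay them until time $n$, where they form a new step that drives later blocks.

## IV. Convergence Analysis

We begin with the upper bound.

*Lemma 1:* On every MDP in $\mathcal M(\alpha,\rho)$, every solution of (1) satisfies $te(t)\le4H+8\rho^2H^2$.

*Proof:* Orthogonality gives $G_{ii}\langle q_i,\dot\pi_i\rangle=\|\dot\pi_i\|^2$. Hence

$$\frac d{dt}V_\pi(j)=\sum_i\frac{G_{ji}}{G_{ii}}\|\dot\pi_i\|^2\ge\|\dot\pi_j\|^2.$$

All values are therefore nondecreasing. By the Cauchy–Schwarz inequality,

$$\int_s^t\|\dot\pi_j\|\,dr\le\sqrt{(t-s)e(s)}. \tag{7}$$

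The diameter of $D$ is at most $\sqrt2$. At a nonterminal state, the normal cone condition gives

$$\langle q_i,\pi_i^*-\pi_i\rangle\le(1-\rho_i^\pi)\langle\dot\pi_i,\pi_i^*-\pi_i\rangle\le-\frac12\frac d{dt}\|\pi_i-\pi_i^*\|^2+\sqrt2\rho\|\dot\pi_i\|. \tag{8}$$

Apply (2) with $\pi'=\pi^*$ and integrate over $[s,t]$. Monotonicity of the values, (7) and (8) yield

$$(t-s)e(t)\le H\big(1+\rho\sqrt{2(t-s)e(s)}\big).$$

Take $s=t/2$. If $F$ is the maximum of $te(t)$ on any bounded interval $[0,t']$, then

$$F\le2H+2\rho H\sqrt{2F}\le2H+F/2+4\rho^2H^2,$$

which gives the bound. ■

We now prove (6) by induction. Fix $n$ and assume it for all earlier blocks. The *relative value* of a state in block $n$ is its value minus $Z_{n-2}$. Let $h_l$ and $g_k$ be the relative values of $w_l$ and $d_k$. All constants in $O(\cdot)$ below are absolute. In particular, they do not depend on $\epsilon,\rho,n,l$ or the $\phi_i$.

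For Lemmas 2–4, let $n\ge N$ and put

$$T=n-N+2,\qquad\sigma(t)=\sigma_0+\epsilon\big(Z_{n-N}(t)-Z_{n-2}(t)\big).$$

Call $[j,j+2]$ a *period* if $0\le j\le n-N$ and $j\equiv n-N\pmod2$. The periods tile $[0,T]$ for odd $n$, and $[1,T]$ for even $n$. By the induction hypothesis, on each period we have $0\le\sigma\le1$ and

$$\sigma=1\ \text{ on }[j+3\epsilon,j+1],\qquad\sigma=0\ \text{ on }[j+1+3\epsilon,j+2]. \tag{9}$$

Outside the periods, $\sigma\le0$.

Call a function $h$ *$K$-quiet* if

$$|h(t)|\le K\epsilon^2\quad\text{and}\quad\int_s^th\le K\epsilon^2\qquad(0\le s\le t\le T).$$

*Lemma 2:* Let $b$ be $K$-quiet, where $K\ge1$ and $4K^2\epsilon^2\le1$. Suppose $\dot z=\bar\Gamma[\phi b]$ with $z(0)=0$ and a constant $\phi\in[1,2]$. Then $z\le1/2$ on $[0,T]$, and $zb$ is $1$-quiet.

*Proof:* By (4), $z\le2K\epsilon^2\le1/2$ on $[0,T]$. Hence $|zb|\le2K^2\epsilon^4\le\epsilon^2$. Also,

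$$\int_s^tzb=\frac{z(t)^2-z(s)^2}{2\phi}\le2K^2\epsilon^4\le\epsilon^2.\qquad■$$

The next lemma is where the return transition takes effect.

*Lemma 3:* Suppose that $h=h_{l-1}$ is $1$-quiet and is nonnegative on $[T,\infty)$. Write the relative value of $v_l$ as $h+f$. Then $f=0$ outside the periods. On each period,

$$f=O(\epsilon^2),\qquad\int_j^{j+2}f\le-2\theta.$$

*Proof:* Let $x$ and $y$ be the probabilities of $a^1$ at $u=u_l$ and $v=v_l$. The Bellman equations give

$$\begin{aligned}f&=xq_u+yq_v,\\ q_u&=\epsilon(5\sigma-4)-(1-\rho)h+\rho f,\\ q_v&=\epsilon(3\sigma-2)-h-xq_u.\end{aligned} \tag{10}$$

Both states have return probability $\rho x(1-y)$, so

$$G_{uu}=G_{vv}=\frac1{1-\rho x(1-y)}. \tag{11}$$

Outside the periods, $\sigma\le0$ and $h\ge-\epsilon^2$. Both $q_u$ and $q_v$ are then negative at $(x,y)=(0,0)$. By uniqueness, the pair stays at this point if it starts there, and $f=0$. It thus suffices to prove the estimates on a period that starts at $(0,0)$, and to show that it ends there.

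On such a period, the relative values of $u$ and $v$ are convex combinations of

$$h,\qquad\epsilon(3\sigma-2),\qquad\epsilon(5\sigma-4)/(1-\rho).$$

Therefore $q_u,q_v=O(\epsilon)$. Since the period has length two, $x,y,\dot x,\dot y=O(\epsilon)$. In particular, $x,y<1$ and $f=O(\epsilon^2)$. Substituting in (10) and (11), we get

$$G_{uu}q_u=\epsilon(5\sigma-4)+O(\epsilon^2),\qquad G_{vv}q_v=\epsilon(3\sigma-2)+O(\epsilon^2). \tag{12}$$

By (9), $\sigma$ differs from the indicator of $[j,j+1]$ on a subset of the period of measure at most $6\epsilon$. Formula (4) now gives, uniformly for $0\le r\le2$,

$$x(j+r)=\epsilon\phi_uX(r)+O(\epsilon^2),\qquad y(j+r)=\epsilon\phi_vY(r)+O(\epsilon^2), \tag{13}$$

where

$$X(r)=\max\{0,\min(r,5-4r)\},\qquad Y(r)=\max\{0,\min(r,3-2r)\}.$$

At $r=3/2$, both $x$ and $y$ are $O(\epsilon^2)$. For $3/2\le r\le2$, both expressions in (12) are at most $-\epsilon$. Hence the period ends exactly at $(0,0)$.

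Let $U=x^2/(2\phi_u)+y^2/(2\phi_v)$. From (4), (10) and (11) we obtain the exact identity

$$f=\big(1-\rho x(1-y)\big)\dot U\quad\text{a.e.}$$

The integrals of $\dot U$ and $x^2\dot x$ over the period vanish, and $xy\dot U=O(\epsilon^4)$. Consequently,

$$\int_j^{j+2}f=-\rho\left(\frac1{\phi_v}\int_j^{j+2}xy\dot y+O(\epsilon^4)\right). \tag{14}$$

Note that the error term also carries the factor $\rho$. In the last integral, replace $x$ using (13), integrate by parts, and then replace $y$ using (13). The boundary terms vanish, and each replacement costs $O(\epsilon^4)$. Thus

$$\int_j^{j+2}xy\dot y=-\frac{\epsilon^3\phi_u\phi_v^2}{2}\int_0^2Y^2X'\,dr+O(\epsilon^4).$$

Finally,

$$\int_0^2Y^2X'\,dr=\frac13-4\int_1^{5/4}(3-2r)^2dr=-\frac14.$$

So (14) equals $-\rho\epsilon^3(\phi_u\phi_v/8+O(\epsilon))$. For small $\epsilon$, this is at most $-2\rho\epsilon^4=-2\theta$. ■

*Lemma 4:* For $0\le l\le M$, the function $h_l$ is $1$-quiet. It is nonnegative and nondecreasing on $[T,\infty)$, and equals $l\theta$ for $t\ge T+1/\theta$.

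*Proof:* We have $h_0=0$. Assume the assertion for $l-1$, and let $z$ be the probability of $a^1$ at $w_l$. This state lies on no cycle, so

$$\dot z=\bar\Gamma[\phi_{w_l}b],\qquad h_l=zb,\qquad b=\theta+h_{l-1}+f.$$

By Lemma 3, $\theta+f$ is $O(\epsilon^2)$ and has nonpositive integral over each period. Any subinterval of $[0,T]$ consists of whole periods and a remainder of length at most four. Hence $b$ is $K$-quiet for an absolute constant $K\ge1$, which is the same for all $l$. We take $\epsilon$ small enough that $4K^2\epsilon^2\le1$. Lemma 2 then shows that $h_l$ is $1$-quiet.

For $t\ge T$, we have $f=0$, so $b=\theta+h_{l-1}$ is nondecreasing and at least $\theta$. Thus $z$ is nondecreasing and reaches one by time $T+1/\theta$. This proves the remaining assertions. ■

*Lemma 5:* For every $n\ge1$, there is a choice of $L\le32\Delta N$ for which (6) holds.

*Proof:* Set $T=0$ if $n<N$. Consider an arbitrarily long line $d_1,d_2,\ldots$, and let $z_k$ be the probability of $a^1$ at $d_k$. Then

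$$\dot z_k=\bar\Gamma[\phi_{d_k}g_{k-1}],\qquad g_k=z_kg_{k-1}.$$

For every $k\ge1$, we have $z_k(T)\le1/2$, and $g_k<\Delta$ on $[0,T]$. This is immediate for $n<N$. For $n\ge N$, it follows from Lemma 4 and repeated use of Lemma 2.

On $[T,\infty)$, the function $g_0$ is nonnegative and nondecreasing, and it reaches its final value $2\Delta$ before time $n$. Indeed, it is constant when $n<N$, and otherwise $T+1/\theta<n$. It follows that all $g_k$ are nondecreasing on $[T,\infty)$, with $0\le g_k\le g_{k-1}\le2\Delta$.

Let $t_k$ be the first time $t\ge T$ at which $g_k\ge\Delta$, so that $t_0<n$. From time $t_k$ onward, $g_0,\ldots,g_k$ are all at least $\Delta=1/\epsilon$. Therefore

$$z_1=\cdots=z_{k+1}=1\qquad\text{for }t\ge t_k+\epsilon. \tag{15}$$

In particular, $t_{k+1}\le t_k+\epsilon$.

Suppose $t_k<n$. For $1\le j\le k+1$, (15) gives

$$\int_T^{n+1}(g_{j-1}-g_j)=\int_T^{n+1}\frac{(1-z_j)\dot z_j}{\phi_{d_j}}=\frac{(1-z_j(T))^2}{2\phi_{d_j}}\ge\frac1{16}.$$

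Summing over $j$, we obtain

$$\frac{k+1}{16}\le\int_T^{n+1}g_0\le2\Delta N.$$

Hence there is a least $L$ with $t_L\ge n$. It satisfies $1\le L\le32\Delta N$ and $t_L\le n+\epsilon$. By (15), $g_L=2\Delta$ from time $n+2\epsilon$ onward.

At $o_n$ we have $q_{o_n}=g_L-\Delta$. The probability $\zeta$ of $a^1$ at this state is zero until $t_L$, is nondecreasing afterwards, and reaches one by time $n+3\epsilon$. Thus $Z_n-Z_{n-2}=\zeta(g_L-\Delta)$ is a step at $n$. ■

The induction is complete. Each block has at most $3M+32\Delta N+2\le B$ states, where

$$B=\frac{104}{\rho\epsilon^5}.$$

We now introduce discounting by the diagonal similarity transformation for transient models found in Veinott [14].

*Lemma 6:* Suppose that $1/\rho\ge4$ is an integer and $m=\lfloor H/(16B)\rfloor\ge1$. For every $t\ge\rho H$, there is a two-action MDP in $\mathcal M(\alpha,\rho)$, with at most $H/4+1$ states, on which the solution of (1) from $\pi(0)=0$ satisfies $e(t)\ge2m^2\Delta/t$.

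*Proof:* Use blocks $1,\ldots,4m$, and mark quantities of the undiscounted model with tildes. Give the $k$th state of block $n$ the rank $\nu=(n-1)B+k$, and the terminal state rank zero. Put $\bar\nu=4mB\le H/4$ and prescribe

$$\phi_i=\frac{2\bar\nu}{\bar\nu+\nu(i)}\in[1,2].$$

These constants depend only on positions, as required. Positions beyond $B$ are never used and may be assigned the constant one.

Every transition from a nonterminal state lowers the rank, except $u_l\to v_l$. That transition raises it by one and has probability at most $1/4$. So under either action the expected rank falls by at least $1/2$, and

$$\sum_j\tilde P_{ij}(a)\frac{\phi_i}{\phi_j}\le1-\frac1{2(\bar\nu+\nu(i))}\le1-\frac1{4\bar\nu}\le\alpha.$$

Let $\lambda=2m/t$. For nonterminal $i,j$, we may therefore define

$$P_{ij}(a)=\frac{\phi_i}{\alpha\phi_j}\tilde P_{ij}(a),\qquad R(i,a)=\lambda\phi_i\tilde R(i,a),$$

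and send the remaining probability to the terminal state. Since $|\tilde R|\le2/\epsilon$ and $\lambda\le1/(8B\rho)\le\epsilon/4$, we have $|R|\le1$.

On the nonterminal states, $\alpha P_\pi$ is diagonally similar to $\tilde P_\pi$. Hence

$$G_{ii}=\tilde G_{ii},\qquad V_\pi(i)=\lambda\phi_i\tilde V_\pi(i),\qquad q_i=\lambda\phi_i\tilde q_i.$$

The MDP thus belongs to $\mathcal M(\alpha,\rho)$. Its solution of (1) at time $t$ is the solution of (5) at time $\lambda t=2m$.

By (6), $Z_{4m}$ is a sum of steps at $2,4,\ldots,4m$. It is at most $m\Delta$ at time $2m$, and eventually equals $2m\Delta$. The optimal value is at least this eventual value. Therefore $e(t)\ge\lambda m\Delta$. ■

We can now state the main result.

*Theorem 1:* There is an absolute constant $c>0$ such that the following hold for all $\alpha\in(0,1)$ and $\rho\in[0,1]$.

(a) On every MDP in $\mathcal M(\alpha,\rho)$, every solution of (1) satisfies

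$$e(t)\le\frac{4H+8\rho^2H^2}{t}\qquad(t>0).$$

(b) For each $t\ge1+\rho H$, there is a two-action MDP in $\mathcal M(\alpha,\rho)$, with at most $H+2$ states, on which the solution from $\pi(0)=0$ satisfies

$$e(t)\ge c\,\frac{H+\rho^2H^2}{t}.$$

*Proof:* Part (a) is Lemma 1.

For (b), first take a path of $\lceil H\rceil$ states followed by a terminal state. Both actions move one step along the path. Action $a^0$ pays zero and $a^1$ pays $1/(2t)$. There are no returns, so $\pi_i(t)=1/2$ at every state of the path. Thus

$$e(t)=\frac{H(1-\alpha^{\lceil H\rceil})}{4t}\ge\frac H{8t}. \tag{16}$$

This settles $\rho=0$.

For $\rho>0$, put $\rho'=1/\lceil4/\rho\rceil\in[\rho/5,\rho]$, and define $B$ and $m$ using $\rho'$. If $m=0$, then $\rho H$ is bounded by an absolute constant, and (16) suffices. If $m\ge1$, then $m\ge H/(32B)$. Lemma 6 then gives an example with $e(t)\ge c'\rho^2H^2/t$ for an absolute $c'>0$. Of this example and the path, choose the one with the larger error. ■

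*Remark:* If more actions are allowed, (b) also holds from the uniform policy, with $c/2$ in place of $c$. Add $p-1$ copies of $a^0$. They have zero gradient and keep equal probabilities by symmetry. The probability of $a^1$ starts at $1/(p+1)$. It obeys the two-action equation, except that its velocity is multiplied by $1-1/p$ while it increases along the face $\sum_kx_k=1$. As $p\to\infty$, it converges on $[0,t]$ to the two-action solution.

## V. Application to Step Sizes

We first consider projected Q-ascent when the states do not keep exactly the same pace.

*Corollary 1:* Let $0\le\rho\le1/2$. Consider $\dot\pi_i=\bar\Gamma[\beta_i(t)q_i]$, with measurable gains $1\le\beta_i(t)\le1/(1-\rho)$. For $t\ge1+\rho H$, the supremum of $e(t)$ over such gains, initial policies and finite MDPs with $|R|\le1$ is $\Theta((H+\rho^2H^2)/t)$.

*Proof:* Since $G_{jj}\ge1$ and $\beta_j\le2$, we have $\frac d{dt}V_\pi(j)\ge\|\dot\pi_j\|^2/2$. Thus (7) holds with an extra factor $\sqrt2$. Inequality (8) holds with $1/\beta_i$ in place of $1-\rho_i^\pi$. The proof of Lemma 1 then gives $te(t)\le4H+16\rho^2H^2$. For the lower bound, take $\beta_i(t)=G_{ii}^{\pi(t)}$ at the nonterminal states in Theorem 1(b). ■

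In particular, Q-ascent with unit gains has error at most $4H/t$ on the very MDPs of Theorem 1(b).

The lower bound also passes to the actor recursion with exact gradients,

$$\pi_i(n+1)=\Gamma\big[\pi_i(n)+a(n)\nabla_iV_{\pi(n)}(i)\big], \tag{17}$$

where $\Gamma$ is projection onto $D$.

*Corollary 2:* Fix $\alpha$, $\rho$ and a bounded positive sequence $a(n)$ with $s_n=\sum_{k<n}a(k)\to\infty$. For every sufficiently large $n$, there is a two-action MDP in $\mathcal M(\alpha,\rho)$, with at most $H+2$ states, on which (17) started at zero satisfies

$$\|V_{\pi^*}-V_{\pi(n)}\|_\infty\ge\frac c2\,\frac{H+\rho^2H^2}{s_n}.$$

*Proof:* Take the example of Theorem 1(b) for $t_*=1+\rho H$, and multiply its rewards by $t_*/s_n\le1$. The first $n$ iterates form the projected Euler scheme for the unscaled example on $[0,t_*]$. Its mesh is at most $t_*\sup_ka(k)/s_n$, which tends to zero. So for large $n$, the error in the unscaled example is at least $e(t_*)/2$. Scaling the rewards multiplies this error by $t_*/s_n$. ■

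## VI. Conclusions

We determined, up to absolute constants, the best rate for the ODE of [1] that depends only on the horizon and a bound $\rho$ on the return probabilities. For $t\ge1+\rho H$ it is $(H+\rho^2H^2)/t$, and with no restriction on returns it is $H^2/t$. The ODE matches the guarantee of projected Q-ascent exactly when $\rho=O(\sqrt{1-\alpha})$. Cycles of length two already produce the worst case. Our examples use a number of states that grows with $H$, and the sharp rate for $|S|$ much smaller than $H$ is not determined here. We have also not studied how the examples behave under sampling noise.
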